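# The Cost of Noise in Additive Search over Large Alphabets

Claude

*Autonomous unpublished manuscript*

## Abstract

The noisy Additive Search Problem is black-peg Mastermind with $N$ positions, $L$ colors and additive noise of standard deviation $\sigma$. Baum, Boneh and Garrett proposed it as a problem on which a genetic algorithm beats its known competitors. We determine how well any adaptive algorithm can do, with constant success probability, when $N^\epsilon\le L\le N$ and $1\le\sigma\le N^{10}$.

For Gaussian or two-sided exponential noise the query complexity is $\Theta(N+L\sigma^2\log N)$. For Gaussian noise with $L=N^{1-o(1)}$ and $L\sigma^2/N\to\infty$, there is a sharp threshold at $2L\sigma^2\ln N$. For uniform noise with $L\le N/\log^2N$, the complexity is $\Theta(N+\sigma\sqrt{NL})$, which can be polynomially smaller. All the upper bounds are achieved in polynomial time.

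## 1 Introduction

Tolerance of noise is one of the main arguments for genetic algorithms. Baum, Boneh and Garrett [2] made the argument concrete with the Additive Search Problem (ASP). A target $t\in\{1,\dots,L\}^N$ is hidden, and the fitness of a string is the number of positions where it agrees with $t$. In noisy ASP each reported fitness contains an additive error of standard deviation $\sigma$.

They conjectured that their Culling algorithm needs $O(N\log^2N\log L)$ queries, and argued that it tolerates noise of order $\sqrt{N/L}$. They also gave a non-adaptive Mean Field Approximation (MFA) algorithm using $O((N+L\sigma^2)\log N)$ queries under Gaussian noise. Their general lower bound, $\Omega(N\log L/\log N)$, does not involve the noise. This paper asks how much room is left for better algorithms.

We answer this for large alphabets, $N^\epsilon\le L\le N$, and for $1\le\sigma\le N^{10}$. Under Gaussian or two-sided exponential noise, $\Theta(N+L\sigma^2\log N)$ queries are necessary and sufficient. Noise therefore costs only a constant factor up to $\sigma^2\approx N/(L\log N)$, and more beyond that point. At the level $\sigma=\sqrt{N/L}$ singled out in [2], every algorithm needs $\Omega(N\log N)$ queries. From that level on, no algorithm beats MFA under Gaussian noise by more than a constant factor.

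When $L=N^{1-o(1)}$ and $L\sigma^2/N\to\infty$ we also find the constant for Gaussian noise. The best success probability jumps from $o(1)$ to $1-o(1)$ at $2L\sigma^2\ln N$ queries.

Uniform noise, the third law considered in [2], behaves differently. If also $L\le N/\log^2N$, the complexity is $\Theta(N+\sigma\sqrt{NL})$. For noise uniform on $[-N,N]$ this is $\Theta(N^{3/2}L^{1/2})$, while the MFA bound is $O(LN^2\log N)$. The gain comes from rare answers at the edge of the noise range. We show that it is unavailable to algorithms that learn only which strings survive a threshold, if each string has a constant chance of either outcome.

Without noise, Chvátal [4] settled the order of the query complexity for $L\le N^{1-\epsilon}$. For $L=N$, Doerr, Doerr, Spöhel and Thomas [5] reached $O(N\log\log N)$, and Martinsson and Su [14] reached $O(N)$. Martinsson [13] gave optimal deterministic strategies, which we use as a subroutine. Work on the noisy problem has concentrated on two letters. It includes analyses of the compact genetic algorithm [6], of voting [17], and of quantitative group testing [10]. We know of no earlier tight bounds for adaptive noisy ASP over large alphabets at constant success probability.

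The closest lower bounds come from bandit problems [12] and adaptive sensing [1, 3]. Their change of measure, applied to one position, gives $\Omega(L\sigma^2\log(1/\delta))$ queries for error probability $\delta$. It also bounds the expected number of wrong positions. Neither statement gives a logarithm when $\delta$ is constant, because all positions share the same noise and their errors might occur together. We overcome this by showing that a few correct letters can be silenced for a long time without being noticed. The calculation is a truncated second moment, as in Ingster's work on sparse mixtures [9], carried out for an adaptive process.

Uniform noise is known to permit unusually fast estimation from non-adaptive linear measurements [15, 16, 18]. Our refinement step, like the algorithm of Rangan and Goyal [16], reacts only to answers outside the predicted range. The matching lower bound uses Littlestone's Winnow [11] to predict the oracle. Hardt and Rothblum [7] used multiplicative weights in a similar way to limit what adaptive queries reveal. To get the right dependence on $L$ without losing logarithms, we freeze large weights and update at random times.

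§2 gives the model and the main theorem. §3 proves the lower bound for smooth noise. §4 proves a lower bound for arbitrary noise and applies it to culling thresholds. §5 and §6 give the algorithms. §7 concludes and says what remains open.

## 2 The Noisy Additive Search Problem

Let $2\le L\le N$ and $f(x)=|\{i:x_i=t_i\}|$. Letters are also called *alleles*. A query $x$ returns $f(x)+e(x)$. The errors $e(x)$ are independent, with a known law of mean zero and variance $\sigma^2$. As in [2], repeating a query repeats its answer.

An algorithm gains nothing from repeats, so for lower bounds we may assume that every answer has fresh noise. Our algorithms make repeats unlikely.

Let $T^*$ be the least $T$ such that some randomized adaptive algorithm, making at most $T$ queries, outputs $t$ with probability at least $1/2$ for every $t$. Exponential noise means the density proportional to $e^{-\sqrt2|e|/\sigma}$. Uniform noise is uniform on $[-W,W]$, where $W=\sqrt3\sigma$.

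**Theorem 1** *Fix $\epsilon>0$. Let $N\to\infty$ with $N^\epsilon\le L\le N$ and $1\le\sigma\le N^{10}$.*

*(a) For Gaussian or exponential noise, $T^*=\Theta(N+L\sigma^2\log N)$.*

*(b) For uniform noise and $L\le N/\log^2N$, $T^*=\Theta(N+\sigma\sqrt{NL})$.*

*(c) For Gaussian noise with $L=N^{1-o(1)}$ and $L\sigma^2/N\to\infty$, $T^*=(2+o(1))L\sigma^2\ln N$.*

*The constants in (a) and (b) depend only on $\epsilon$. The upper bounds are achieved in polynomial time.*

The term $N$ is the counting bound of [2]. An algorithm can add noise to exact answers itself, and exact answers take $N+1$ values. Hence $(N+1)^{T^*}\ge L^N/2$, so $T^*=\Omega(\epsilon N)$. The other lower bounds follow from Theorems 2 and 5, and the upper bounds from Theorems 10 and 12.

## 3 A Lower Bound for Smooth Noise

The intuition is that of coupon collecting. In $T$ queries a typical allele is tried $T/L$ times in its position. A correct allele tried this often looks incorrect with probability about $\exp(-T/(2L\sigma^2))$. If these events were independent, some position would be missed unless $T$ exceeded $L\sigma^2$ by a logarithmic factor. The proof replaces independence by a weaker fact: an algorithm seldom tries two correct alleles together before it has noticed them.

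Let the noise have an everywhere positive density $\varphi$. Put

$$r(e)=\frac{\varphi(e+1)}{\varphi(e)},\qquad \chi=\mathrm{Var}_{e\sim\varphi}\,r(e).$$

Suppose $\sigma\ge1$. For Gaussian noise, $\chi=e^{1/\sigma^2}-1\le2/\sigma^2$. For exponential noise, $|\ln r|\le\sqrt2/\sigma$, so $\chi\le(e^{\sqrt2/\sigma}-1)^2\le10/\sigma^2$.

**Theorem 2** *Let $L\le N$ and $L\to\infty$, and let $t$ be uniformly random. An algorithm making $T$ queries finds $t$ with probability $o(1)$ in each of the following cases.*

*(a) $\chi\le10$ and $T\le L\ln L/(16\chi)$.*

*(b) The noise is Gaussian with $\sigma\ge1$, and $T\le(2-\delta)L\sigma^2\ln L$ for a fixed $\delta\in(0,2)$.*

Fix an integer $H\ge1$ and a real $B\ge1$. A query $x$ *hits* position $i$ if $x_i=t_i$. We modify the oracle by making some positions *sleepers*. A sleeper contributes nothing on its first $H$ hits and behaves normally afterwards.

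Let $e_1,\dots,e_H$ be independent with density $\varphi(e+1)$. Let $\beta$ be the probability that some partial product $r(e_1)\cdots r(e_h)$, with $h\le H$, exceeds $B$.

The first lemma says that one random sleeper is hard to detect, even for an observer who is shown $t$ after the run.

**Lemma 3** *Consider any algorithm on $n$ positions, with $t$ uniform. Let $P$ be the joint law of $t$, the algorithm's coins and the answers. Let $P_i$ be this law when position $i$ is a sleeper. Then*

$$d_{TV}\Big(P,\ \frac1n\sum_iP_i\Big)\le\beta+\frac12\sqrt{\chi HB\Big(\frac1L+\frac1n\Big)}.$$

**Proof** Let $x^s$ and $y_s$ be the $s$th query and answer, and put $e_s=y_s-f(x^s)$. Let $c_i(s)$ indicate that query $s$ is one of the first $H$ hits on $i$. We use the filtration generated by $t$, the coins and the answers so far. Thus $c_i(s)$ is determined before $y_s$ is drawn.

The likelihood ratio of $P_i$ to $P$ after $s$ answers is the $P$-martingale

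$$R_i(s)=\prod_{u\le s}r(e_u)^{c_i(u)}.$$

Let $\tilde R_i$ be $R_i$ stopped when it first exceeds $B$, and let $A_i$ be the event that this happens. Under $P_i$ the successive factors of $R_i$ have the law used to define $\beta$. Therefore

$$E_P|R_i(T)-\tilde R_i(T)|\le E_P\big[(R_i(T)+\tilde R_i(T))1_{A_i}\big]=2P_i(A_i)\le2\beta.$$

Put $F=\frac1n\sum_i\tilde R_i$, a martingale of mean 1. Let $a_i(s)$ equal $c_i(s)$ if $R_i$ has not exceeded $B$ before query $s$, and 0 otherwise. Then

$$F(s)-F(s-1)=(r(e_s)-1)\cdot\frac1n\sum_iR_i(s-1)a_i(s).$$

Martingale increments are orthogonal, and $R_i(s-1)a_i(s)\le Bc_i(s)$. Hence

$$\mathrm{Var}_PF(T)\le\frac{\chi B}{n^2}\sum_{i,j}\sum_sE_P\big[R_j(s-1)c_i(s)c_j(s)\big]=\frac{\chi B}{n^2}\sum_{i,j}E_{P_j}\sum_sc_i(s)c_j(s).$$

A term with $i=j$ is at most $H$.

For $i\ne j$, couple $P_j$ with the process in which position $j$ never contributes. The two agree through the $H$th hit on $j$, so $\sum_sc_i(s)c_j(s)$ is the same in both. In the second process $t_j$ is uniform and independent of $t_i$ and all the queries. Each of the at most $H$ queries with $c_i(s)=1$ therefore hits $j$ with probability $1/L$, and the term is at most $H/L$.

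Thus $\mathrm{Var}_PF(T)\le\chi HB(1/L+1/n)$. The total variation distance is

$$\frac12E_P\Big|\frac1n\sum_iR_i(T)-1\Big|\le\beta+\frac12\sqrt{\mathrm{Var}_PF(T)}.\qquad\square$$

The second lemma says that sleepers defeat the algorithm.

**Lemma 4** *If $t$ is uniform and a fixed set $S$ of $k$ positions are sleepers, the algorithm outputs $t$ with probability at most $\big(T/(HL)+1/L\big)^k$.*

**Proof** Fix the coins, the sequence of noise values, and $t$ outside $S$. For each $i\in S$, list the alleles that are tried at least $H$ times in position $i$, in the order in which they reach $H$ trials. The list has at most $T/H$ entries. Record the rank of $t_i$ in it, or 0 if $t_i$ is absent.

These $k$ numbers determine the run. Position $i$ contributes nothing until the allele of the recorded rank has entered its list, and from then on $t_i$ is known. So there are at most $(T/H+1)^k$ possible outputs, while there are $L^k$ equally likely targets. $\square$

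**Proof of Theorem 2** Choose $k=\lceil\ln L\rceil$ distinct sleepers at random, one at a time. For large $L$ we have $k\le N/2$.

The sleepers already chosen can be regarded as part of the algorithm, which draws their targets and adds their contributions itself. So Lemma 3 applies to each new sleeper, with $n\ge N/2\ge L/2$. By Lemma 4, the success probability with the original oracle is at most

$$\Big(\frac T{HL}+\frac1L\Big)^k+k\Big(\beta+\sqrt{\chi HB/L}\Big).\tag{1}$$

For (a), take $B=\sqrt L$ and $H=\lfloor\ln L/(4\chi)\rfloor$. Then $T/(HL)\le1/2$ for large $L$. The factors defining $\beta$ have mean $1+\chi$. Doob's maximal inequality gives $\beta\le(1+\chi)^H/B\le L^{-1/4}$. So (1) tends to zero.

For (b), put $\eta=\delta/12$, $B=L^{1-\eta}$ and $H=\lfloor(2-6\eta)\sigma^2\ln L\rfloor$. Then $T/(HL)$ is eventually bounded by a constant less than 1. The logarithms of the factors defining $\beta$ are Gaussian, with mean $1/(2\sigma^2)$ and variance $1/\sigma^2$. Doob's inequality for the $\eta$th power of their product gives

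$$\beta\le B^{-\eta}\exp\Big(\frac{H\eta(1+\eta)}{2\sigma^2}\Big)\le L^{-\eta^2}.$$

Also $\chi HB/L\le4L^{-\eta}\ln L$. Again (1) tends to zero. $\square$

## 4 A Lower Bound for Arbitrary Noise

Theorem 2 says nothing about uniform noise, where one answer can rule out a fitness value with certainty. We now give a bound that needs no smoothness.

A *channel* is a family $(\varphi_a)_{a\in\mathbb R}$ of probability densities with respect to a fixed measure. A query $x$ returns a fresh sample from $\varphi_{f(x)}$. Additive noise is the case $\varphi_a(y)=\varphi(y-a)$. We let the algorithm choose a channel for each query from a given collection. Define

$$\omega(\gamma)=\sup\int\sup_{|b-a|\le\gamma}\Big(\sqrt{\varphi_b(y)}-\sqrt{\varphi_a(y)}\Big)^2dy,$$

where the outer supremum is over $a$ and the allowed channels. We assume the integrand is measurable, as it is in our applications.

Chaining through the points $a+i\gamma$ with $|i|<j$, and using Minkowski's inequality, gives

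$$\omega(j\gamma)\le4j^2\omega(\gamma)\qquad(j=1,2,\dots).\tag{2}$$

**Theorem 5** *There is an absolute $c>0$ with the following property. For $100\le L\le N$, an algorithm that finds a uniformly random target with probability at least $1/2$ in $T$ queries must have*

$$T\ge\frac{cN}{\omega(\sqrt{N/L})}.$$

*In particular, uniform noise requires $\Omega(\sigma\sqrt{NL})$ queries.*

For uniform noise the integrand is at most $1/(2W)$, and it vanishes unless $y$ is within $\gamma$ of $a\pm W$. So $\omega(\gamma)\le2\gamma/W$, and the second statement follows from the first.

Intuitively, a fixed query has a fitness that is predictable to within $\sqrt{N/L}$. Its answer should then carry information at most about $\omega(\sqrt{N/L})$. But an adaptive algorithm can make its queries less predictable as it learns. To control this we run a predictor alongside the algorithm. The predictor receives occasional hints, and it is told whether an allele is correct once that allele looks promising.

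### 4.1 Predicting the oracle

Set $V_0=100N/L$, $\gamma=10^6\sqrt{V_0}$ and $\omega=\omega(\gamma)$. We may assume $0<\omega<\infty$. Write $D(\cdot\|\cdot)$ for relative entropy. We first turn a predicted fitness into a predicted distribution.

**Lemma 6** *For each channel and each $a$ there is a density $\psi_a$ such that $D(\varphi_b\|\psi_a)\le61j^6\omega$ whenever $j\ge1$ is an integer and $|b-a|\le j\gamma$.*

**Proof** Let $g_j=\sup_{|b-a|\le j\gamma}(\sqrt{\varphi_b}-\sqrt{\varphi_a})^2$. By (2), $\int g_j\le4j^2\omega$. Put

$$\Psi=\varphi_a+\sum_{j\ge1}j^{-4}g_j,\qquad Z=\int\Psi\le1+7\omega,\qquad\psi_a=\Psi/Z.$$

For $|b-a|\le j\gamma$,

$$(\varphi_b-\varphi_a)^2\le g_j(2\sqrt{\varphi_a}+\sqrt{g_j})^2\le5g_j(\varphi_a+g_j)\le5j^4g_j\Psi.$$

Also $(\Psi-\varphi_a)^2\le(\Psi-\varphi_a)\Psi$. Integrating over $\{\Psi>0\}$, outside which $\varphi_b$ vanishes, we get

$$\int\frac{\varphi_b^2}\Psi=2-Z+\int\frac{(\varphi_b-\Psi)^2}\Psi\le1+40j^6\omega+14\omega.$$

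By Jensen's inequality, $D(\varphi_b\|\psi_a)\le\ln Z+\ln\int\varphi_b^2/\Psi\le61j^6\omega$. $\square$

A *feature* is a pair consisting of a position and an allele. A query has $N$ features, and the $N$ features of $t$ are *correct*.

Each feature has a weight, initially $1/L$. When its weight first reaches $100/L$ or more, the feature is *frozen*. Its weight never changes again, and the predictor is told whether it is correct. Features frozen together are disclosed in a fixed order.

Put $\eta=1/(2\sqrt{V_0})$. A query $x$ is processed in one or more *passes*:

1. Let $V$ be the total weight of the unfrozen features of $x$. Let the prediction $a$ be $V$ plus the number of frozen correct features of $x$.
2. Put $z=f(x)-a$, $\ell=\lfloor|z|/\gamma\rfloor$ and $p=\min(1,\omega\ell^6)$.
3. With probability $p$, issue the *hint* $\mathrm{sign}(z)$. Multiply the weights of the unfrozen features of $x$ by $e^{\eta\,\mathrm{sign}(z)}$, freeze as required, and start another pass.
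4. Otherwise answer the query with a sample from $\varphi_{f(x)}$.

The algorithm sees only the answers, so its behavior is unchanged.

**Lemma 7** *In every run, at most $0.07NL$ features are frozen, and the values of $\ell$ at the hints sum to at most $28N/10^6$.*

**Proof** Let $\Phi=\sum_{\text{all}}w-\sum_{\text{correct}}\ln w$, where $w$ ranges over the weights. Initially $\Phi=N+N\ln L$.

In any pass $V\le V_0$, and $x$ has $V+z$ unfrozen correct features. A hint $h=\pm1$ therefore changes $\Phi$ by

$$V(e^{h\eta}-1)-h\eta(V+z)\le\eta^2V_0-\eta|z|\le\frac14-\frac{10^6\ell}2\le-\frac{10^6\ell}4.$$

The last step uses $\ell\ge1$, which holds at every hint.

No weight exceeds $200/L$, so $\Phi\ge\sum_{\text{all}}w+N\ln(L/200)$. Thus at all times

$$\sum_{\text{all}}w+\frac{10^6}4\sum_{\text{hints}}\ell\le N(1+\ln200)\le7N.$$

Both claims follow, since a frozen feature has weight at least $100/L$. $\square$

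Let $P$ be the joint law of the uniform target, the coins, the hints and the answers. We compare it with a law $Q$ in which the predictor invents the hints and answers.

Put $q=\min(1,\omega)/4$. Under $Q$, a pass issues each of the two hints with probability $q$. Otherwise it answers with a sample from $\psi_a$. Weights are updated according to the hint issued. The target is still uniform, and frozen features are still disclosed truthfully.

**Lemma 8** $D(P\|Q)\le62\omega T+0.112N$.

**Proof** By Lemma 7 the number of passes under $P$ is bounded, and we apply the chain rule. Since $-\ln(1-2q)\le4q$, Lemma 6 shows that a pass contributes at most

$$p\ln(p/q)+4q+61(1-p)(\ell+1)^6\omega.$$

If $\ell=0$, then $p=0$ and this is at most $62\omega$. Such a pass answers its query, so there are at most $T$ of them.

If $\ell\ge1$, then $4q\le p\le4q\ell^6$ and $(1-p)\omega\ell^6\le p$. The contribution is at most

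$$p\big(\ln(4\ell^6)+1+61\cdot64\big)\le4000\,p\ell.$$

The expected sum of $p\ell$ over passes equals the expected sum of $\ell$ over hints. Lemma 7 finishes the proof. $\square$

**Proof of Theorem 5** Let $F=\lfloor0.07NL\rfloor$. Let $G$ be the event that the output is $t$ and at most $F$ features are frozen. By Lemma 7, $P(G)\ge1/2$.

Under $Q$, fix all randomness other than $t$. The run then depends on $t$ only through the disclosed bits. On $G$ there are at most $F$ of these bits, and at most $N$ of them say "correct". Padded with "incorrect" to length $F$, they determine the output. Hence

$$Q(G)\le L^{-N}\sum_{i\le N}\binom Fi\le L^{-N}\binom{F+N}N\le\big(e(0.07+1/L)\big)^N\le e^{-N}.$$

The data processing inequality gives

$$D(P\|Q)\ge P(G)\ln\frac1{Q(G)}-\ln2\ge\frac N2-\ln2.$$

With Lemma 8 and $N\ge100$, this yields $62\omega T\ge N/3$. Finally $\gamma=10^7\sqrt{N/L}$, so (2) bounds $\omega$ by a constant times $\omega(\sqrt{N/L})$. $\square$

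### 4.2 Culling thresholds

In [2] it is shown that culling at the mean maximizes the gain in fitness per query within one generation. Minimizing the total number of queries is a different objective. Under uniform noise it can require a very different threshold.

**Corollary 9** *Let the noise be uniform and $100\le L\le N$. Suppose an algorithm tests each string at most once and learns only whether its noisy fitness reaches a threshold of the algorithm's choice. Suppose each test has passing probability in $[\alpha,1-\alpha]$, given the threshold and the true fitness. Then the algorithm needs $\Omega(\alpha L\sigma^2)$ tests to find a uniform target with probability $1/2$.*

**Proof** For threshold $\theta$, use the channel that outputs "pass" with probability $(W+a-\theta)/(2W)$, clipped to $[\alpha,1-\alpha]$. By hypothesis the clipping does not affect the run. The square root of each outcome probability is Lipschitz in $a$ with constant $1/(4W\sqrt\alpha)$. So $\omega(\gamma)\le\gamma^2/(8\alpha W^2)$ for every $\gamma$, and Theorem 5 applies. $\square$

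For example, let $W=2N$ and $100\le L\le N/\log^2N$. Every threshold in $[0,N]$, including the true mean fitness of any population, satisfies the hypothesis with $\alpha=1/4$. Such thresholds need $\Omega(LN^2)$ tests, while Theorem 10 uses $O(N^{3/2}L^{1/2})$ queries. The algorithm of [2] also reads numerical fitness values to set its threshold, so the corollary does not apply to it verbatim.

## 5 Solving Blocks in Parallel

We cut the string into blocks of length $L$ and play a noiseless game on all blocks at once. In each round we recover the exact answers for all blocks from a shared set of noisy queries. We use the following case of a theorem of Martinsson [13, Theorem 1.1, with the accompanying remark on efficiency]:

*Noiseless ASP with $L$ positions and $L$ alleles can be solved by a deterministic polynomial time strategy with $O(L)$ queries.*

**Theorem 10** *Let $N$ be large, $2\le L\le N$ and $1\le\sigma\le N^{10}$. Noisy ASP can be solved in polynomial time, with error probability at most $1/N$, using*

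*(a) $O(N+L\sigma^2\log N)$ queries for Gaussian or exponential noise;*

*(b) an expected $O(N+\sigma\sqrt{NL}+\sigma L\log N)$ queries for uniform noise.*

In (b) the last term is absorbed when $L\le N/\log^2N$. Markov's inequality then gives the fixed budget required in Theorem 1(b).

### 5.1 Reduction to weighing

We solve the two halves of the string in turn. Split the current half into at most $\lceil N/L\rceil$ blocks of length at most $L$, and run a copy of Martinsson's strategy on each. A short block is padded with imaginary positions whose targets we choose.

Take $d=\lceil100\log_2N\rceil$ *spare* positions from the other half. They serve only to keep the queries distinct.

In a round, each block proposes its next query. Each spare position counts as a further block that proposes allele 2. Let $v_b$ be the fitness of block $b$'s proposal minus the fitness of the all-ones string on that block, and put

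$$v_0=2f(1\cdots1)+\sum_{b\ge1}v_b.$$

Then $v\in\mathbb Z^m$, where $m=O(N/L+\log N)$.

Given a sign vector $s$ with $s_0=1$, form the query that carries the proposal on each block with $s_b=1$, and ones everywhere else. Twice its answer is

$$\langle v,s\rangle+2e.$$

We call this a *weighing*.

It suffices to recover $v$ exactly in each of $O(L)$ rounds. Indeed, begin with $L$ extra rounds in which the blocks propose the $L$ constant strings. The fitnesses of these strings on a block sum to its length. The differences $v_b$ therefore reveal the block's all-ones fitness. After that, each $v_b$ gives the exact answer that the block's strategy needs.

We use two kinds of weighing. In a *random weighing*, the signs other than $s_0$ are independent and uniform.

A *batch* is a Hadamard weighing design [8] of size $M=2^h$, where $m\le M\le2^d$. Its weighings are indexed by $g\in\{0,1\}^h$. Assign distinct characters of this group to the $m$ coordinates. Give the trivial character to coordinate 0, and give the $h$ characters $(-1)^{g_j}$ to spare positions. Multiply the character of each spare position by an independent random sign. The columns of the design are orthogonal. Averaging $s$ times the result of the weighing therefore estimates each $v_b$ with error

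$$\frac2M\sum_{j=1}^M\pm e_j.\tag{3}$$

Queries within a batch differ on the spare positions. Any other two queries agree there with probability at most $2^{-d}$. Our algorithms make at most $N^{22}$ queries, so a repeat has probability at most $N^{-56}$. We may therefore analyze them with fresh noise.

### 5.2 Gaussian and exponential noise

In each round use one batch of size $M=\Theta(m+\sigma^2\log N)$, and round the estimates to the nearest integers. Since $\sigma\ge1$, Bernstein's inequality for subexponential variables shows that (3) has magnitude at least $1/2$ with probability at most $2e^{-\Omega(M/\sigma^2)}$. This is at most $N^{-4}$ if the constant in $M$ is large.

There are $O(Lm)=O(N\log N)$ estimates in all, so a union bound applies. The number of queries is $O(LM)=O(N+L\sigma^2\log N)$. This proves Theorem 10(a).

### 5.3 Uniform noise

Let $\hat v$ be an integer estimate with error $u=v-\hat v$, and put $\Delta=4W$. Make a random weighing and subtract $\langle\hat v,s\rangle$. The result is uniform on an interval of length $\Delta$ centered at $z=\langle u,s\rangle$. Round it to the nearest multiple $\rho$ of $\Delta$.

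Given $s$, the value $\rho$ is one of the two multiples of $\Delta$ adjacent to $z$, and

$$E[\rho\mid s]=z,\qquad\mathrm{Var}(\rho\mid s)\le\Delta|z|,\qquad|\rho-z|\le\Delta.\tag{4}$$

Thus rounding discards every answer inside the predicted range, and the variance falls as the estimate improves.

**Lemma 11** *Under uniform noise with $\sigma\ge1$, $O(m+\sigma\sqrt m)$ weighings recover $v$ with probability at least $1/2$.*

**Proof** Start with a batch of size $m\le M<2m$ and round its estimates. Rounding to the nearest integer at most doubles the error in each coordinate. By (3), $E\|u\|^2\le16\sigma^2$. Let $k_0$ be the power of two in $[64\sigma^2,128\sigma^2)$. Then $\|u\|^2\le k_0$ with probability at least $3/4$.

For $k=k_0,k_0/2,\dots,1$ perform the following stage, where $C$ is a large constant.

1. Put $V=k+\Delta\sqrt k$. Put $\Lambda=C(m/k)^{3/4}$ if $k\ge m$, and $\Lambda=C(m/k)^{1/4}$ otherwise.
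2. Average the vector $\rho s$ over $\lceil\Lambda V\rceil$ random weighings.
3. Add the average to $\hat v$ and round to integers.

Suppose $\|u\|^2\le k$ at the start of the stage. By (4), $\rho s_b$ has mean $u_b$ and variance at most $\|u\|^2+\Delta\|u\|\le V$. Since $u$ is integral, $\|u\|_1\le k$, and so $|\rho s_b-u_b|\le\Delta+k\le V$.

Let $u'$ be the new error. The variance bound gives $E[(u_b')^2]\le4/\Lambda$. For an integer $j\ge1$, Bernstein's inequality at deviation $j-1/2$ gives

$$\Pr[|u_b'|\ge j]\le2e^{-\Lambda j/10}.$$

Using $e^{-x}\le8!/x^8$ and summing over $j$, we also get $E[(u_b')^2]=O(\Lambda^{-8})$.

Now apply Markov's inequality, with the first bound when $k\ge m$ and the second when $k<m$:

$$\Pr\big[\|u'\|^2>k/2\big]\le\begin{cases}(8/C)(m/k)^{1/4}&\text{if }k\ge m,\\ O(C^{-8}k/m)&\text{if }k<m.\end{cases}$$

For large $C$ these probabilities sum to at most $1/4$. If no step fails, the final error has $\|u\|^2\le1/2$ and is therefore zero.

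Since $k\le128\sigma^2$, we have $V=O(\sigma\sqrt k)$. A stage thus costs

$$1+O\big(\sigma\sqrt m\,\min(m/k,k/m)^{1/4}\big)$$

weighings, and these costs sum to $O(\sigma\sqrt m)$. $\square$

To verify a candidate, make $\lceil10\Delta\ln N\rceil$ random weighings and accept if every $\rho$ is zero. A correct candidate is accepted with probability 1.

If $u\ne0$, then $z$ is a nonzero integer with probability at least $1/2$. In that case $\rho\ne0$ with probability at least $1/\Delta$. So a wrong candidate is accepted with probability at most $N^{-5}$.

In each round, repeat Lemma 11 until a candidate is accepted, giving up after $N$ attempts. The expected number of attempts is at most 2. Over $O(L)$ rounds the error probability is $O(N^{-4})$, and the expected number of queries is

$$O\big(L(m+\sigma\sqrt m+\sigma\log N)\big)=O\big(N+\sigma\sqrt{NL}+\sigma L\log N\big).$$

This proves Theorem 10(b). $\square$

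## 6 Mean Field Approximation in Two Rounds

The constant 2 of Theorem 2(b) can be matched with very little adaptivity. The first round removes most wrong alleles, using a low threshold that protects the correct ones. The second round, which is much cheaper, decides among the survivors.

**Theorem 12** *Fix $\delta>0$ and let the noise be Gaussian. Suppose $N\to\infty$ with $L\le N$, $L/\ln N\to\infty$, $L\sigma^2/N\to\infty$ and $\sigma\le N^{10}$. Then two rounds of queries, at most $(2+\delta)L\sigma^2\ln N$ in all, find $t$ in polynomial time with probability $1-o(1)$.*

Suppose each position has a list of $\ell\ge2$ alleles containing the correct one. A round with threshold $\theta\in(0,1)$ works as follows.

1. Query $T$ strings drawn independently and uniformly from the product of the lists.
2. Score allele $b$ at position $i$ by summing $y-(N-1)/\ell-\theta$ over the answers $y$ to the queries with $x_i=b$.
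3. Keep the alleles with positive score.

The case $\ell=L$, $\theta=1/2$ is a centered form of MFA. There are at least $2^N$ strings to draw from, so repeats have negligible probability. Put

$$\nu=\sigma^2+2N/\ell,\qquad\pi(\theta)=\exp\Big(-\frac T\ell\big(1-e^{-\theta^2/(2\nu)}\big)\Big).$$

**Lemma 13** *At a given position, the correct allele is discarded with probability at most $\pi(1-\theta)$. Any $j$ given wrong alleles are all kept with probability at most $\pi(\theta)^j$.*

**Proof** We have $y-(N-1)/\ell=1[x_i=t_i]+w$, where $w$ is independent of $x_i$. It is the sum of the noise and a centered binomial variable with parameters $N-1$ and $1/\ell$. Hence $E[e^{\lambda w}]\le e^{\lambda^2\nu/2}$ for $|\lambda|\le1$.

Let $Y$ be the sum of the scores of the $j$ wrong alleles, and take $\lambda=\theta/\nu\le1$. Then

$$\Pr[Y>0]\le E[e^{\lambda Y}]\le\Big(1-\frac j\ell\big(1-e^{-\theta^2/(2\nu)}\big)\Big)^T\le\pi(\theta)^j.$$

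The same calculation with $\lambda=-(1-\theta)/\nu$ handles the correct allele. $\square$

**Proof of Theorem 12** Choose a constant $\theta\in(0,1)$ with $(1+\delta/4)(1-\theta)^2>1$. Run the first round with $\ell=L$ and $T=\lceil(2+\delta/2)L\sigma^2\ln N\rceil$.

The hypotheses give $\sigma\to\infty$ and $\nu=(1+o(1))\sigma^2$. So $\pi(1-\theta)=o(1/N)$, and $\pi(\theta)\le N^{-\theta^2}$ for large $N$. In particular, all correct alleles survive with probability $1-o(1)$.

Put $\ell'=\lceil e^3LN^{-\theta^2}+\ln N\rceil$, which is $o(L)$. A given position keeps $\ell'$ or more wrong alleles with probability at most

$$\binom L{\ell'}N^{-\theta^2\ell'}\le e^{-2\ell'}\le N^{-2}.$$

Stop if any list has more than $\ell'$ alleles. Otherwise pad all lists to size $\ell'$.

Run the second round with threshold $1/2$ and $\lceil64(\ell'\sigma^2+2N)\ln N\rceil$ queries. This number is $o(L\sigma^2\ln N)$, and it makes $\pi(1/2)\le N^{-4}$. By a union bound, exactly the correct alleles survive with probability $1-o(1)$. $\square$

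When $L=N^{1-o(1)}$ we have $\ln L=(1-o(1))\ln N$, so Theorems 2(b) and 12 match. This completes the proof of Theorem 1.

## 7 Conclusion

Under the conditions of Theorem 1 we have determined the query complexity of noisy ASP for the three noise laws considered in [2]. Under Gaussian noise with $\sigma\ge\sqrt{N/L}$, the MFA bound can be improved only by a constant factor. Under weaker noise, solving blocks in parallel saves up to a factor of $\log N$, and nothing saves more. Under uniform noise the saving can be polynomial.

Three gaps remain.

- For Gaussian noise and $L=N^{o(1)}$, our lower bound has $\log L$ where the upper bound has $\log N$. Lemma 3 cannot close this gap. With fresh noise, asking each constant string $O(\sigma^2\log L)$ times reveals how often each allele occurs in $t$, and this exposes a sleeper with larger $H$.
- For $L=N^\kappa$ with fixed $0<\kappa<1$ and $L\sigma^2/N\to\infty$, we place the coefficient of $L\sigma^2\ln N$ for Gaussian noise only between $2\kappa$ and 2.
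- For uniform noise and $L>N/\log^2N$, our bounds differ by a factor of at most $O(\log N)$.
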